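# A Dichotomy for ω-Regular Specifications under Strong Transition Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for every fixed ω-regular specification, the complexity of two-player games on finite labelled graphs in which some environment edges are *live*, i.e., subject to strong transition fairness.

Formally, we call a specification *tame* if, on every such graph, the system wins under the fairness assumption exactly when it wins with probability one in the game where live edges are taken at random. We prove that the games for a tame specification can be solved in PTIME, even if live edges are combined with co-live edges, singleton-source live groups and persistent live groups. For every other ω-regular specification, live edges alone make the problem NP-complete. We also prove that tameness is decidable.

The boundary passes between very simple specifications. One request–response property is tame, while the conjunction of two such properties over distinct propositions is not.

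**Keywords:** Synthesis · Graph Games · Progress Assumptions · Fairness · Complexity Dichotomy

## 1 Introduction

In abstraction-based control of cyber-physical systems, a synthesis problem has two inputs of very different size. The game graph abstracts the physical dynamics and is usually huge. The specification is written by a designer and is usually a short formula of linear temporal logic (LTL). Since abstraction loses the fact that certain actions eventually succeed, the graph is annotated with *progress assumptions*. The basic example is a *live edge*, an environment move that cannot be neglected forever if it keeps becoming available.

Banerjee et al. [3] showed that live edges cost almost nothing when the objective is a parity or Rabin condition on the vertices of the graph. Schmuck, Thejaswini, Sağlam and Nayak [12] then asked which progress assumptions can be handled for free. For reachability and parity objectives, they gave positive answers for co-live edges, singleton-source live groups and persistent live groups. For general live groups they proved NP-completeness.

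An LTL specification, however, becomes a parity condition only after a product with an automaton. As observed in [12], this product turns live edges into live groups, and every alternating game with live groups arises as a product. In that construction, the factor that carries the specification is as large as the game itself. It therefore does not settle the case of a *small specification on a large graph*, which motivated the question.

This paper settles that case for all ω-regular specifications. There is a naive algorithm, which takes the product and declares every copy of a live edge live. It computes almost-sure winning, and it is known to be unsound for fairness in general [1,12]. We show that **for every fixed ω-regular specification, either the naive algorithm is correct on all graphs, or the problem is NP-complete.** In the first case, all four tractable assumption classes of [12] can be used together in polynomial time. One can also decide which case holds. Table 1 summarizes the results.

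| Fixed specification | Live edges | All four classes together |
|---|---|---|
| **any tame ω-regular specification** (Thm. 1) | PTIME | PTIME |
| e.g., safety, $\square(\mathit{req}\Rightarrow\lozenge \mathit{grant})$, $\lozenge\square\neg(g\wedge\bigcirc\bigcirc g)$ (Prop. 1) | PTIME | PTIME |
| **any other ω-regular specification** (Thm. 1) | NP-complete | NP-complete |
| e.g., $\lozenge(g\wedge\bigcirc\bigcirc g)$, $\bigwedge_{i=1,2}\square(\mathit{req}_i\Rightarrow\lozenge \mathit{grant}_i)$ (Ex. 1, 2) | NP-complete | NP-complete |

*Table 1. Complexity of solving augmented games on explicitly given graphs.*

The main step converts any disagreement between fairness and randomness into a graph with a *single* live edge, in which splitting the source of that edge in two changes the winner. We call such a graph an *obstruction*. Hardness then follows by letting the system choose the splitting, subject to the constraints of a hypergraph colouring problem. Her choices may depend on the state of the automaton, and we absorb this extra power using the hardness of *approximate* colouring [7].

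The connection between live edges and stochastic games for parity objectives on the graph is due to Chatterjee, Henzinger and Jobstmann [5]; see also [3]. Closest to our question is the work of Aminof, De Giacomo and Rubin [1]. They exhibit LTL goals on which the two semantics differ and give a sound reduction to Rabin games, but do not classify the goals. In their planning model all environment edges are live. We follow [3,12] in also allowing ordinary environment edges, and our lower bound uses them. Fairness for both players [10] and quantitative objectives [2] are separate extensions that we do not consider.

## 2 Preliminaries

**Game Graphs.** A *game graph* over a finite alphabet $\Sigma$ is a tuple $G=(V=V_0\uplus V_1,E,v_{\mathrm{init}},\lambda)$. Here $(V,E)$ is a finite directed graph without dead ends and $\lambda:V\to\Sigma$ is a labelling. Player 0 (the system, she) moves at $V_0$, and Player 1 (the environment, he) moves at $V_1$. We write $\mathrm{out}(u)$ for the set of edges leaving $u$. A *play* is an infinite path from $v_{\mathrm{init}}$, and its *trace* is its sequence of labels. Something *recurs* if it occurs infinitely often.

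**Specifications.** A *specification* is an ω-regular language $L\subseteq\Sigma^\omega$. Throughout, $\mathcal A$ is a deterministic parity automaton for $L$ with state set $Q$ and priorities on states. The *current state* after a finite path is the state that $\mathcal A$ reaches on its trace.

**Assumptions.** A *Streett assumption* is a formula $\psi=\bigwedge_i(\square\lozenge R_i\Rightarrow\square\lozenge F_i)$, given by pairs $(R_i,F_i)$ of edge sets. The tractable classes of [12] are the following special pairs.

- A *live edge* $e\in\mathrm{out}(u)$ with $u\in V_1$ is the pair $(\mathrm{out}(u),\{e\})$.
- A *singleton-source live group* $\emptyset\ne H\subseteq\mathrm{out}(u)$ with $u\in V_1$ is the pair $(\mathrm{out}(u),H)$.
- A *co-live edge* $e$ is the pair $(\{e\},\emptyset)$.
- A *persistent live group* forbids the play to eventually stay in a given region, use prescribed edges and avoid a target. It is a pair $(E,F)$, where $F$ consists of the edges that break this pattern.

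**Augmented Games.** In the *augmented game* $(G,L,\psi)$, Player 0 wins a play if it violates $\psi$ or its trace is in $L$. A player *wins the game* if they have a strategy that wins all plays compliant with it.

**Almost-Sure Winning.** A graph with live edges also defines a stochastic game. At the source of a live edge, with probability $1/2$ one of its live edges is taken uniformly at random. Otherwise Player 1 picks any outgoing edge. Player 0 *wins almost surely* if some strategy of hers yields a trace in $L$ with probability one against every, possibly randomized, strategy of Player 1.

**Known Results.** We use the following facts.

**Lemma 1.**

(a) *Games on finite graphs with ω-regular winning conditions are determined, and the winner has a finite-memory winning strategy [4].*

(b) *For Streett assumptions $\psi$ and fixed $L$, deciding whether Player 0 wins $(G,L,\psi)$ is in NP. If she wins, she has a winning strategy that depends only on the current vertex and state. Both hold because the product with $\mathcal A$ is a Rabin game [8,13].*

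(c) *Parity games with a fixed number of priorities, augmented with live edges and singleton-source live groups, can be solved in PTIME ([3, Thm. 3.1] and [12, Sec. 6.2]).*

(d) *In a finite stochastic parity game, a player who wins almost surely can do so with a positional strategy [6].*

(e) *A condition that depends only on which of $k$ given events recur has a deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities (the latest appearance record [9]).*

(f) *For every constant $k\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $k$-colourable [7]. Here a colouring must leave no hyperedge monochromatic.*

**Lifted Games.** Let $\mathcal D$ be a deterministic parity automaton that reads edges of $G$. We regard $\mathcal A$ as such an automaton in the obvious way. The *lifted game* is the parity game $G\times\mathcal D$, in which each live edge and each singleton-source live group at $u$ is imposed separately at every vertex $(u,p)$. The next lemma is standard (cf. [1,5]).

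**Lemma 2.** *Let $\psi$ consist of live edges. If Player 0 wins $(G,L,\psi)$, then she wins almost surely. If she wins almost surely, then she wins the lifted game on $G\times\mathcal A$.*

*Proof.* Plays of the stochastic game satisfy $\psi$ with probability one, which gives the first claim.

For the second, take a positional almost-surely winning strategy on $G\times\mathcal A$. Suppose that a compliant play satisfies the lifted assumption and is rejected. Its set $I$ of recurring edges is strongly connected and contains all live edges that leave its vertices. Player 1 can reach $I$ with positive probability and then choose uniformly among his edges in $I$. Almost surely exactly the edges of $I$ then recur, so the play is rejected. This is a contradiction. ∎

## 3 Problem Statement

We fix the specification and take the graph and its assumptions as the input.

**Problem 1.** For which specifications $L$ can the games $(G,L,\psi)$ with live edges be solved in PTIME?

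The answer is given by the following notion.

**Definition 1.** A specification $L$ is *tame* if, for every game graph with live edges, Player 0 wins the augmented game if and only if she wins almost surely.

**Example 1** (from [12]). Take a Player 1 vertex *request* and Player 0 vertices *wait* and *grant*, where *wait* is initial and only *grant* satisfies $g$. From her vertices, Player 0 may move to *wait* or *request*. From *request*, an ordinary edge leads to *wait* and a live edge leads to *grant*. By always requesting, she almost surely gets two consecutive grants infinitely often. Player 1 can prevent this fairly by granting every second request. So neither $\lozenge(g\wedge\bigcirc\bigcirc g)$ nor $\square\lozenge(g\wedge\bigcirc\bigcirc g)$ is tame.

**Theorem 1.** *Let $L$ be an ω-regular specification.*

1. *If $L$ is tame, then games with the fixed specification $L$, augmented with any combination of live edges, co-live edges, singleton-source live groups and persistent live groups, can be solved in PTIME.*
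2. *If $L$ is not tame, then deciding whether Player 0 wins such a game is NP-complete, already with live edges only.*
3. *Given an LTL formula or an automaton for $L$, it is decidable whether $L$ is tame.*

Sec. 4 shows that a specification with an obstruction is NP-hard and not tame. Sec. 5 shows that a specification without one is tractable and tame. Together with Lem. 1(b), this proves items 1 and 2. Sec. 6 proves item 3.

## 4 Specifications with an Obstruction

A fair environment can beat a random one by choosing *when* it takes a live edge. The next example isolates this effect.

**Example 2.** Let $L=\square(\mathit{req}_1\Rightarrow\lozenge\mathit{grant}_1)\wedge\square(\mathit{req}_2\Rightarrow\lozenge\mathit{grant}_2)$. Take Player 1 vertices $r,y$ and Player 0 vertices $a,b,r',s$, with $a$ initial. The only live edge is $r\to r'$, and the other edges are
$$a\to r,\quad r\to a,\quad r'\to y,\quad y\to b,\quad b\to r,\quad r'\to s,\quad s\to s .$$
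Vertex $a$ raises both requests, $y$ issues $\mathit{grant}_2$, and $s$ issues $\mathit{grant}_1$. The other labels are empty.

Player 1 wins by taking the live edge exactly when $r$ is entered from $a$. If Player 0 ever moves to $s$, the second request stays open. Otherwise the first one does.

Now split $r$ into two vertices, one entered from $a$ and one from $b$, each with its own live edge. If Player 0 keeps moving to $y$, then Player 1 must eventually take the live edge after $b$. She then wins by moving to $s$.

### 4.1 Obstructions

Let $B$ be a game graph with exactly one live edge $(r,r')$, and let the edges into $r$ be partitioned into *calls* and *probes*. The graph $B^{\mathrm{split}}$ has two copies of $r$, one entered by the calls and one by the probes. Each copy has the label and outgoing edges of $r$, including its own live edge.

**Definition 2.** Such a graph $B$ is an *obstruction* for $L$ if the following hold.

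- **(O1)** The initial vertex and all predecessors of $r$ belong to Player 0. Every path from $r'$ to $r$ contains a Player 1 vertex other than $r$. Every path that avoids $r$ makes at most one visit to a Player 1 vertex.
- **(O2)** Player 1 wins the augmented game on $B$.
- **(O3)** Player 0 wins the augmented game on $B^{\mathrm{split}}$.

The graph of Ex. 2 is an obstruction, with call $(a,r)$ and probe $(b,r)$.

**Lemma 3.** *A specification with an obstruction is not tame.*

*Proof.* Let Player 0 use her strategy from (O3) in the stochastic game on $B$. Each visit to $r$ is followed by the live edge with conditional probability at least $1/2$. So almost surely, if there are infinitely many calls, then infinitely many of them are followed by the live edge. The same holds for probes. Hence she wins almost surely, although she loses the augmented game by (O2). ∎

### 4.2 NP-Hardness

**Theorem 2.** *If $L$ has an obstruction, then solving games with specification $L$ augmented with live edges is NP-hard.*

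As in the reductions of [8,12], Player 1 selects a constraint and Player 0 selects one of its elements. Here the element determines which copy of $r$ is visited.

*Proof.* Fix an obstruction $B$ with vertex set $V_B$, and let $k=|V_B|\cdot|Q|$. We reduce from the problem in Lem. 1(f). Let $(X,\mathcal H)$ be a 3-uniform hypergraph with at least one hyperedge $h_0$.

The graph $B_{\mathcal H}$ has a copy $r_x$ of $r$ for each $x\in X$, and a copy $v^h$ of each Player 0 vertex $v$ for each $h\in\mathcal H$. Every other Player 1 vertex $v$ has a single copy, which we denote by $v^h$ for all $h$. Copies inherit labels and owners, and the initial vertex is $v_{\mathrm{init}}^{h_0}$. The edges are as follows.

- A Player 0 edge $v\to w$ with $w\ne r$ gives $v^h\to w^h$ for all $h$.
- An edge $v\to r$ gives $v^h\to r_x$ for all $h$ and all $x\in h$.
- A non-live Player 1 edge $v\to w$ gives an edge from every copy of $v$ to every copy of $w$.
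- The live edges are $r_x\to (r')^{h_0}$ for all $x\in X$.

This graph has polynomial size, and its plays project to plays of $B$ with the same trace.

*Suppose the hypergraph is 2-colourable*, with colours blue and red. Player 0 follows her strategy from (O3). When it prescribes a call at $v^h$, she moves to $r_x$ for a blue $x\in h$. For a probe she uses a red $x\in h$.

Consider a compliant play that satisfies the assumption. If it has infinitely many probes, then some red $r_x$ recurs. Its live edge then recurs too, and is only ever taken after a probe. The same argument applies to calls. So the corresponding play of $B^{\mathrm{split}}$ satisfies the assumption, and the trace is in $L$. Thus Player 0 wins.

*Suppose the hypergraph is not $k$-colourable.* By Lem. 1(b), it suffices to defeat every strategy $\pi$ of Player 0 that depends only on the current vertex and state.

Let $w$ be a Player 0 vertex of $B$, $q\in Q$ and $h\in\mathcal H$. From $w^h$ in state $q$, the strategy $\pi$ determines a path $P(w,q,h)$, which ends at its first Player 1 vertex or is infinite. Call $(w,q)$ *direct* if $P(w,q,h)$ ends in a copy of $r$ for every $h$. For a direct pair, let
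$$X_{w,q}=\{x\in X\mid P(w,q,h)\text{ ends in }r_x\text{ for some }h\}.$$
This set meets every hyperedge, because $P(w,q,h)$ can end in $r_x$ only if $x\in h$. Hence its complement contains no hyperedge. There are at most $k$ such complements, so they do not cover $X$. Choose $x^*\in X$ that lies in all the sets $X_{w,q}$.

For a direct pair, choose $h(w,q)$ such that the path ends in $r_{x^*}$. For any other pair, choose $h(w,q)$ such that the path does not end in a copy of $r$. Player 1 follows his strategy from (O2) on the projected play. Whenever it takes a non-live edge to a Player 0 vertex $w$, reaching state $q$, he moves to $w^{h(w,q)}$.

Consider any visit to a copy of $r$ except the first, and the last move of Player 1 before it. By (O1), this move was a non-live edge to a Player 0 vertex. So the visited copy is $r_{x^*}$. The projected play satisfies the assumption of $B$, and therefore the play satisfies the assumption of $B_{\mathcal H}$. Its trace is not in $L$, so $\pi$ is not winning. ∎

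## 5 Specifications without an Obstruction

The converse is the harder direction. A graph on which fairness and randomness disagree may have many live edges, and Player 1 may have to time all of them together. We have to extract from it a disagreement that involves just one. We prove a stronger statement, which applies to all Streett assumptions.

### 5.1 Oblivious Environments

Let $M$ be a finite non-empty set of *tags*. In each step of the *tagged game* on $G$, Player 0 first announces a tag, and then the owner of the current vertex picks an edge. A tagged play is a word $\rho\in(M\times E)^\omega$, and $\mathrm{Inf}(\rho)$ is its set of recurring letters. Tags let Player 0 sort the visits to a vertex by their history, in the spirit of the α-fairness of Pnueli and Zuck [11].

**Definition 3.** A set $U\subseteq M\times E$ is *oblivious* if, for all tags $m,m'$ and all edges $e,f$ that leave the same Player 1 vertex,
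$$(m,f)\in U\ \text{ and }\ (m',e)\in U\quad\text{imply}\quad (m,e)\in U .$$

Thus the set of edges that Player 1 keeps using at a vertex does not depend on the tag.

**Theorem 3.** *Let $L$ have no obstruction, let $\psi$ be a Streett assumption, and let Player 1 win $(G,L,\psi)$. For every finite non-empty $M$, he has a strategy in the tagged game under which every play $\rho$ satisfies $\psi$, has its trace outside $L$, and has an oblivious set $\mathrm{Inf}(\rho)$.*

*Proof.* We assume that he has no such strategy and construct an obstruction. All winning conditions below are ω-regular, so Lem. 1(a) applies to them.

*Step 1: A critical set.* List the non-oblivious sets as $U_1,\dots,U_s$ in order of non-decreasing size. Let $W_j$ be the set of tagged plays that satisfy $\psi$, have their trace outside $L$, and have $\mathrm{Inf}(\rho)\notin\{U_1,\dots,U_j\}$. Player 1 can enforce $W_0$ but not $W_s$. Fix $j$ such that he can enforce $W_{j-1}$ but not $W_j$, and put $U=U_j$.

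As $U$ is not oblivious, there are $u\in V_1$, edges $e=(u,u')$ and $f$ leaving $u$, and tags $m,m'$ with
$$(m,f)\in U,\qquad (m',e)\in U,\qquad (m,e)\notin U.\tag{1}$$

*Step 2: A critical counter vector.* Call a pair $(R_i,F_i)$ of $\psi$ *dormant* if no edge occurring in $U$ belongs to $F_i$. Since $W_{j-1}\ne W_j$, some play with $\mathrm{Inf}(\rho)=U$ satisfies $\psi$. Hence, for a dormant pair, no edge occurring in $U$ belongs to $R_i$ either.

Give each dormant pair a counter, initially $0$. Edges in $F_i$ reset it, and edges in $R_i\setminus F_i$ increment it. Edges occurring in $U$ change no counter. So in a play with $\mathrm{Inf}(\rho)=U$ the counter vector is eventually constant, and we call its final value the *limit*.

Under a finite-memory strategy that enforces $W_{j-1}$, all counters are bounded by some number $N$. Otherwise two increments of a counter, with no reset between them, would start at the same vertex and memory state. Player 0 could repeat the resulting cycle forever and violate $\psi$.

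For a set $C$ of counter vectors with entries at most $N$, let $Z(C)$ be the set of tagged plays $\rho$ such that

- **(Z1)** $\rho$ satisfies $\psi$ and no counter ever exceeds $N$;
- **(Z2)** $\mathrm{Inf}(\rho)\notin\{U_1,\dots,U_{j-1}\}$;
- **(Z3)** if $\mathrm{Inf}(\rho)=U$, then the limit of $\rho$ is in $C$.

Call $C$ *feasible* if Player 1 can enforce that the play is in $Z(C)$ and its trace is outside $L$. The set of all vectors is feasible. The empty set is not, since he cannot enforce $W_j$. Choose a minimal feasible set $C$ and a vector $c\in C$. We obtain

- a finite-memory strategy $\tau$ of Player 1 whose plays are in $Z(C)$ and have traces outside $L$, and
- a strategy $\sigma$ of Player 0 under which every play in $Z(C\setminus\{c\})$ has its trace in $L$.

*Step 3: The graph.* Let $T$ be the finite graph of $\tau$. Its *nodes* are the reachable triples of a vertex, a counter vector and a memory state, with initial node $t_{\mathrm{init}}$. Its *transitions* are labelled by the tagged edges that $\tau$ allows. The *position* of a node is the pair of its vertex and its counter vector. Two properties of $T$ will be used.

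- **(T1)** A node at a Player 0 vertex has one transition for every tag and every outgoing edge. A node at a Player 1 vertex has exactly one transition for every tag.
- **(T2)** The label of every infinite path in $T$ is a suffix of a play compliant with $\tau$, whose counter vectors along that suffix are those of the nodes.

By minimality of $C$, some play compliant with $\tau$ has $\mathrm{Inf}(\rho)=U$ and limit $c$. So both $(u,c)$ and $(u',c)$ are positions of nodes.

The graph $B$ has three kinds of vertices.

- For every node $t$ and $z\in\{0,1\}$, there is a Player 0 vertex $(t,z)$ with the position of $t$. These form *copy $z$* of $T$.
- For every position $(v,d)$ of a node, there is a *position vertex* $[v,d]$ with that position, owned by the owner of $v$.
- There is a Player 1 vertex $r$ with position $(u,c)$.

A vertex with position $(v,d)$ has label $\lambda(v)$. The initial vertex is $(t_{\mathrm{init}},0)$, and the only live edge is $r\to[u',c]$. Each transition $t\to t'$ of $T$, from position $(v,d)$ to position $(v',d')$, contributes the following edges.

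| Edge | Condition |
|---|---|
| $(t,z)\to(t',z)$ | $z\in\{0,1\}$ |
| the *call* $(t,0)\to r$ | $(v',d')=(u,c)$, and $t'$ has an outgoing transition with edge $e$ |
| the *probe* $(t,1)\to r$ | $(v',d')=(u,c)$ |
| $r\to(t',0)$ | $(v,d)=(u,c)$ |
| $[v,d]\to[v',d']$ | $v\in V_0$ |
| $[v,d]\to(t',1)$ | $v\in V_1$ |

By Lem. 4 below, $B$ is an obstruction. This contradicts the hypothesis on $L$. ∎

**Lemma 4.** *The graph $B$ constructed above is an obstruction for $L$.*

*Proof sketch [Full proof in App. A].* Player 1 wins $B$ by continuing to follow $\tau$, which lets him answer every call with the live edge. Player 0 wins $B^{\mathrm{split}}$ by following $\sigma$ and probing when the tag is $m$. If $r$ recurs, fairness makes $(m,e)$ recur in addition to all of $U$. Although a visit to $r$ erases the memory of $\tau$, the counters and the recurrence of $U$ still guarantee $\psi$. ∎

### 5.2 Solving the Augmented Games

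With the states of an automaton as tags, Thm. 3 says that live edges survive the product.

**Lemma 5.** *Let $L$ have no obstruction. Let $\psi=\psi_{\mathrm{loc}}\wedge\psi'$, where $\psi_{\mathrm{loc}}$ consists of live edges and singleton-source live groups, and $\psi'$ is any Streett assumption. Let $\mathcal D$ be a deterministic parity automaton that accepts a play exactly if it violates $\psi'$ or has its trace in $L$. Then Player 0 wins $(G,L,\psi)$ if and only if she wins the game on $G\times\mathcal D$ with $\psi_{\mathrm{loc}}$ lifted.*

*Proof.* The lifted assumption implies $\psi_{\mathrm{loc}}$. So a winning strategy of hers for $(G,L,\psi)$ also wins the lifted game.

Suppose instead that Player 1 wins $(G,L,\psi)$. Apply Thm. 3 with the states of $\mathcal D$ as tags, and let him use the resulting strategy with the current state of $\mathcal D$ as the tag. Every compliant play satisfies $\psi$ and is rejected by $\mathcal D$.

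Let $H$ be a group of $\psi_{\mathrm{loc}}$ at $u$, where a live edge counts as a group of size one, and let $(u,p)$ recur. Then $(p,f)$ recurs for some $f\in\mathrm{out}(u)$. By $\psi_{\mathrm{loc}}$, some $(p',e)$ with $e\in H$ recurs. By obliviousness, $(p,e)$ recurs. Hence the lifted assumption holds, and he wins the lifted game. ∎

**Theorem 4.** *Let $L$ be a fixed specification without an obstruction. Then $L$ is tame, and games with specification $L$, augmented with any combination of the four classes of Sec. 2, can be solved in PTIME.*

*Proof.* Tameness follows from Lem. 2 and Lem. 5, with $\psi'$ trivial and $\mathcal D=\mathcal A$.

For the algorithm, let $\psi'$ consist of the co-live edges and the persistent live groups $(E,F_1),\dots,(E,F_k)$. We may assume $k\ge1$ by adding the pair $(E,E)$. Use a cyclic counter that, at value $i$, waits for an edge in $F_i$ and then advances. All the sets $F_i$ recur exactly if this counter wraps around infinitely often.

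The condition $\psi'\Rightarrow L$ thus depends only on which of the following events recur: the priorities of $\mathcal A$, the use of a co-live edge, and a wrap-around. Their number depends only on $L$. By Lem. 1(e), we can build $\mathcal D$ with $O(k)$ states and a constant number of priorities. Now apply Lem. 5 and Lem. 1(c). ∎

## 6 Recognizing Tame Specifications

By Lem. 3 and Thm. 4, a specification is tame exactly if it has no obstruction. Condition (O1) allows us to bound the size of a smallest one.

**Theorem 5.** *If $L$ is not tame and $\mathcal A$ has $n$ states, then $L$ has an obstruction with $2^{O(n\log n)}$ vertices. The bound is computable from $n$.*

*Proof sketch [Full proof in App. B].* Between two visits to $r$, each player makes at most two uninterrupted sequences of choices. The number of options needed for each is bounded by the memory of a winning strategy. The remaining deterministic paths can be shortened without changing their effect on $\mathcal A$. ∎

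Conditions (O1)–(O3) are decidable for a given graph. Enumerating all graphs up to this bound therefore decides tameness, which completes the proof of Thm. 1.

To show that a concrete specification is NP-complete, it now suffices to draw one graph on which fairness and randomness disagree, as in Ex. 1 and Ex. 2. For the tractable side we record two sufficient conditions, proven in App. C.

**Proposition 1.** *A specification $L$ is tame in each of the following cases.*

1. *It has a deterministic parity automaton in which every rejecting run is eventually constant.*
2. *It is prefix-independent and has a deterministic co-Büchi automaton.*

The first case covers all ω-regular safety specifications and $\square(\mathit{req}\Rightarrow\lozenge\mathit{grant})$. The second covers $\lozenge\square\neg(g\wedge\bigcirc\bigcirc g)$, whose negation is NP-complete by Ex. 1.

## A Proof of Lem. 4

By (T1), $B$ has no dead ends. Every edge of $B$ projects to an edge of $G$ and updates the counter vector as that edge does. For the live edge this holds because $e$ changes no counter. So every play of $B$ projects to a play of $G$ with the same trace, whose counters are given by the positions and never exceed $N$.

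We also use the following consequence of the edge table.

> (∗) If the play leaves $r$ by the live edge, its next visit to $r$, if any, is a probe. If it leaves $r$ by another edge, its next visit, if any, is a call.

**(O1).** The initial vertex and the predecessors of $r$ lie in the copies of $T$, which belong to Player 0. A path can leave the set of position vertices only from a Player 1 position vertex. Such a vertex always leads into copy 1, which can be left only through $r$. These facts give all parts of (O1).

**(O2).** Player 1 maintains a path in $T$ from $t_{\mathrm{init}}$ that projects to the same path of $G$ as the play does. Its last node has the position of the current vertex, and it equals $t$ whenever the current vertex is $(t,z)$. He proceeds as follows.

- When Player 0 moves from $(t,z)$, he appends a transition $t\to t'$ that contributes the chosen edge.
- When she moves from a position vertex, he appends a transition with the same edge of $G$. One exists by (T1).
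- At a position vertex of his own, he appends any transition $t\to t'$ from his last node $t$ and moves to $(t',1)$.
- At $r$, if his last node $t$ has a transition with edge $e$, he appends it and takes the live edge. Otherwise he appends any transition $t\to t'$ and moves to $(t',0)$.

The trace is that of a play compliant with $\tau$, so it is not in $L$. After a call, his last node has a transition with edge $e$, and he takes the live edge. By (∗), he therefore never declines the live edge twice in a row. Hence the assumption holds and he wins.

**(O3).** We write $r$ for both of its copies. Player 0 records a tagged play $\rho$ that is compliant with $\sigma$ and has the same projection to $G$ as the actual play. In each step she obtains a tag from $\sigma$, and also an edge if the underlying vertex of $G$ is hers.

- At a position vertex of her own, she takes the edge chosen by $\sigma$, which is available by (T1).
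- At a Player 1 vertex of $B$, she records the tag together with the projection of his move.
- At $(t,z)$, the choices of $\sigma$ determine a transition $t\to t'$ by (T1), and she records its label.

In the last case she moves to $(t',z)$, unless all three conditions below hold, in which case she moves to $r$.

1. The position of $t'$ is $(u,c)$.
2. Every element of $U$ has been recorded since the last visit to $r$, or since the start if there was none.
3. If $z=0$, then $t'$ has an outgoing transition with edge $e$. If $z=1$, then the next tag of $\sigma$ is $m$.

Conditions 1 and 3 ensure that the edge to $r$ exists. Consider a compliant play that satisfies the assumption of $B^{\mathrm{split}}$. We show that $\rho\in Z(C\setminus\{c\})$. By the choice of $\sigma$, the trace is then in $L$.

*Case 1: $r$ is visited finitely often.* The play eventually stays in one copy of $T$, or eventually stays among the Player 0 position vertices. In both cases a suffix of $\rho$ labels a path in $T$ with the same positions. In the second case this follows from (T1). Satisfaction of $\psi$ and the set $\mathrm{Inf}(\rho)$ depend only on a suffix, and the counters never exceed $N$. So (T2) gives $\rho\in Z(C)$.

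It remains to exclude that $\mathrm{Inf}(\rho)=U$ with limit $c$. In that event $u\in V_1$ recurs, so the play eventually stays in a copy $z$ of $T$. Condition 2 eventually holds forever. By (1), both $(m',e)$ and $(m,f)$ are recorded infinitely often when leaving nodes with position $(u,c)$. If $z=0$, all three conditions hold in the step before any sufficiently late occurrence of $(m',e)$. If $z=1$, they hold in the step before any sufficiently late occurrence of $(m,f)$. Either way she moves to $r$ again, a contradiction.

*Case 2: $r$ is visited infinitely often.* Condition 2 gives $U\subseteq\mathrm{Inf}(\rho)$. One of the two copies of $r$ recurs, so a live edge recurs. By (∗), there are infinitely many probes. By the assumption of $B^{\mathrm{split}}$, infinitely many of them are followed by the live edge, and each time $(m,e)$ is recorded.

By (1), it follows that $|\mathrm{Inf}(\rho)|>|U|$. Since the sets $U_i$ are ordered by size, $\mathrm{Inf}(\rho)\notin\{U_1,\dots,U_j\}$. So (Z2) holds, and (Z3) holds vacuously.

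For (Z1), consider a pair $(R_i,F_i)$ of $\psi$. If it is not dormant, then $F_i$ recurs because $U\subseteq\mathrm{Inf}(\rho)$. If it is dormant, then its counter is bounded, so $F_i$ recurs whenever $R_i$ does. Thus $\rho$ satisfies $\psi$. ∎

## B Proof of Thm. 5

Let $B$ be an obstruction. We shrink it in three steps.

*Player 1's choices.* On $B\times\mathcal A$, the winner of a play depends only on the recurrence of at most $n+2$ events: the priorities, a visit to $r$, and the use of the live edge. By Lem. 1(e) and positional determinacy of parity games [13], Player 1 wins with a memory of size $b=2^{O(n\log n)}$, independent of $B$. This strategy uses at most $b$ edges at each of his vertices. Delete all his other edges except the live edge. This preserves (O1)–(O3).

*Player 0's choices.* By Lem. 1(b), she wins $B^{\mathrm{split}}$ with a strategy that depends only on the current vertex and state. Call a Player 0 vertex an *entry* if it is initial or is a successor of a Player 1 vertex. From an entry $w$ in state $q$, her strategy determines a path $P(w,q)$. It ends at its first Player 1 vertex, or else is ultimately periodic and can be represented as a lasso.

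Build a new graph from the Player 1 vertices, their outgoing edges, the entries, and a copy of each $P(w,q)$. Each copy consists of fresh Player 0 vertices with one successor, apart from $w$ and, if the path is finite, its last vertex. An edge into $r$ keeps its type as a call or a probe.

Paths of the new graph project to paths of $B$, and Player 1 keeps all his edges. So (O1) and (O2) hold. Player 0 can still follow her strategy by selecting $P(w,q)$ at $w$ in state $q$, so (O3) holds.

Keep only the reachable part. It contains $r$, since otherwise (O2) and (O3) would contradict each other. Every other vertex is reachable, without visiting $r$, from the initial vertex or from one of the at most $b+1$ successors of $r$. By (O1), such a path meets at most one Player 1 vertex. So there are at most $n(b+2)$ Player 1 vertices besides $r$, and $O(n^2b^2)$ entries and copied paths.

*The lengths of the paths.* The *profile* of a non-empty word records, for each $q\in Q$, the state reached and the largest priority seen when $\mathcal A$ reads the word from $q$. There are at most $n^{2n}$ profiles, and the profile of a concatenation is determined by those of its factors. So every profile that occurs is realized by a word of length at most $n^{2n}$.

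The fresh vertices form chains, namely the interiors of the finite paths and the stems and loops of the lassos. Replace each non-empty chain by a shortest one whose label has the same profile. This changes neither the choices of the players nor the acceptance of any play. The result is an obstruction with $O(n^2b^2\cdot n^{2n})=2^{O(n\log n)}$ vertices. ∎

## C Proof of Prop. 1

Let $\psi$ consist of live edges, and let Player 0 win almost surely on $G$. By Lem. 2, it suffices to show that she wins $(G,L,\psi)$.

*Item 1.* By Lem. 2, she wins the lifted game for the given automaton. A rejected play eventually stays in one state of the automaton. If it satisfies $\psi$, it therefore also satisfies the lifted assumption. So her strategy admits no rejected play that satisfies $\psi$.

*Item 2.* Let $\mathcal A$ be the co-Büchi automaton, with all states reachable. By prefix-independence, it accepts $L$ from every state. Let $W$ be the set of vertices from which Player 0 wins almost surely. No Player 1 edge leaves $W$, and neither do her almost-surely winning strategies. We may therefore restrict the graph to $W$.

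Suppose that Player 1 wins the augmented game on this graph. Call a non-empty set $D\subseteq W$ a *dominion* if he can win from each of its vertices while keeping the play in $D$. His winning region is a dominion. Take a minimal dominion $D$.

No live edge $(u,u')$ leaves $D$. Otherwise, a winning strategy of his that stays in $D$ would visit $u$ only finitely often in every play. After some finite compliant history, no compliant continuation could then visit $u$. The vertices of these continuations would form a smaller dominion.

From every vertex of $D$ and every state, he can force a further visit to a rejecting state without leaving $D$. He can therefore force it within $|V||Q|$ steps. In the stochastic game the play still stays in $D$, and each such attempt succeeds with probability at least $2^{-|V||Q|}$. By repeating the attempts, he makes rejecting states recur almost surely. This contradicts $D\subseteq W$. ∎
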